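# Admissible estimation in regression discontinuity designs with censored data

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression discontinuity (RD) analyses of censored outcomes often replace each response by a censoring unbiased transformation and then apply local linear regression. Existing theory identifies the best transformation when a working survival model is correct. We ask which of these estimators cannot be improved for all survival distributions at once. Suppose that the censoring distribution is known, the transformation satisfies mild regularity conditions, and at least three subjects receive weight. We show that the estimator is admissible among all censoring unbiased estimators if and only if the transformation is doubly robust and its working model passes an explicit integral test. For restricted means the test always holds, so admissibility is equivalent to double robustness. The equivalence fails with one or two subjects. For unrestricted means, the log-normal and log-logistic working models are inadmissible under every Weibull censoring distribution, and we give closed-form improvements.

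## 1 Introduction

When treatment is assigned by comparing a forcing variable with a cutoff, the jump in the mean outcome at the cutoff has a causal interpretation (Hahn, Todd and Van der Klaauw, 2001). In medical applications the outcome is frequently a censored time. Cho, Hu and Ghosh (2019) handle this by applying local linear regression to inverse probability of censoring weighted (IPCW) or doubly robust (DR) transformations of the log survival time. Schuessler et al. (2026) use DR transformations with nonparametric working models and a fixed horizon, and Stoltenberg (2022) develops a hazard-based approach.

Many transformations are available. Early proposals are due to Koul, Susarla and Van Ryzin (1981), Leurgans (1987) and Fan and Gijbels (1994). Zheng (1987), Robins and Rotnitzky (1992) and Suzukawa (2004) study general unbiased classes, and Rubin and Van der Laan (2007) introduce the DR transformation for regression. The standard optimality result says that the DR transformation has the smallest variance when its working model is the true distribution; see Steingrimsson, Diao and Strawderman (2019), and Sandqvist (2024) for a variance formula in a broader setting. Theorem 2 of Cho, Hu and Ghosh (2019) is the RD version.

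Their procedure suggests a different question. The censoring distribution is estimated from the whole sample, so at the RD rate it is effectively known. The working survival model, in contrast, need not be correct at the cutoff. Optimality at the working model does not say whether one wrong model can be uniformly worse than another, or whether a transformation derived from no model is ever worth using. In other words, which of these estimators are admissible?

In survey sampling, Godambe and Joshi (1965) proved that the Horvitz–Thompson estimator is admissible among unbiased estimators. We know of no corresponding classification for censored data, and the answer is quite different. The IPCW estimator is typically inadmissible. Admissibility forces double robustness, although its definition never refers to a misspecified censoring model. It does so only from three subjects onward, which recalls the phenomenon of Stein (1956). Finally, DR estimators themselves are admissible only if an integral diverges, as in Karlin (1958) and Brown (1971). Our sufficiency proof uses the method of Blyth (1951).

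Section 2 reviews the RD estimator and Section 3 gives the assumptions. Section 4 states the results, Section 5 applies them to standard transformations, and Section 6 concludes. Proofs are in the Supplementary Materials.

## 2 Review of RD estimation for uncensored data

For subjects $i=1,\dots,N$, let $W_i$ be the forcing variable and $Z_i$ the treatment. Let $Y_i$ be the survival time on the scale of interest, such as time or log time, possibly restricted to a horizon. Without censoring, the local linear estimator of the RD effect $\tau$ has the form
$$\hat\tau=\sum_{i=1}^N\ell_iY_i .$$
In a sharp design, the weights $\ell_i$ are determined by the forcing variables, the kernel and the bandwidth. In a fuzzy design, the same weights are divided by the estimated jump in the treatment probability.

We take the bandwidth as given and condition on all $(W_i,Z_i)$. The weights are then constants, and one argument covers both designs. Subjects are labelled so that $\ell_i\ne0$ exactly when $i\le n$.

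## 3 Admissibility with censored data: data structure and assumptions

Let $C_i$ be the censoring time on the same scale as $Y_i$. We observe $O_i=(Y_i\wedge C_i,\Delta_i)$, where $\Delta_i=1\{Y_i\le C_i\}$. We assume the following.

1. The $C_i$ are independent of each other and of all $(Y_j,W_j,Z_j)$, with known survival function $G(u)=P(C\ge u)$.
2. On an interval $(\alpha,\beta)$, possibly unbounded, $G(u)=\exp(-\int_\alpha^u\lambda)$ with $\lambda$ continuous and positive. If $\alpha$ is finite, $\lambda$ has a finite positive limit there. If $\alpha=-\infty$, then $E(C\wedge0)^2<\infty$.
3. The $Y_i$ take values in a set $I$, and one of two cases holds.
   - *Fixed horizon:* $\beta<\infty$, $\lambda$ is bounded near $\beta$, the remaining mass of $C$ is at $\beta$, and $I=(\alpha,\beta]$.
   - *Open follow-up:* $G(\beta-)=0$ and $I=(\alpha,\beta)$.

Condition 1 is random censoring. Condition 2 permits the log scale. Condition 3 says that every possible lifetime has some chance of being observed. The distribution of the $Y_i$ is otherwise unrestricted.

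Write $E_y$ for expectation over the censoring times when the lifetimes equal $y\in I^N$. An estimator $\delta(O_1,\dots,O_N)$ is *censoring unbiased* if $E_y\delta=\sum_i\ell_iy_i$ for every $y$. It need not be a sum over subjects. For example, DR estimators with cross-fitted working models are included whenever their expectations exist.

Define the risk $R(\delta,y)=\operatorname{Var}_y(\delta)$. For every distribution of the lifetimes,
$$E(\delta-\tau)^2=E(\hat\tau-\tau)^2+E\,R(\delta,Y).$$
Thus $R$ is the mean squared error added by censoring. We call $\delta$ *admissible* if no censoring unbiased estimator has risk at most $R(\delta,y)$ for all $y$ and strictly smaller risk for some $y$.

## 4 Proposed Methodology

### 4.1 Censoring unbiased transformations

Put $\kappa=\lambda/G=(1/G)'$. For functions $\eta$ and $Q$ on $(\alpha,\beta)$, define
$$\xi_\eta(O)=\frac{(1-\Delta)\eta(C)}{G(C)}-\int_\alpha^{Y\wedge C}\eta\kappa\,du,\qquad \phi_Q(O)=\frac{\Delta Y}{G(Y)}+\xi_Q(O).$$
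Every censoring unbiased transformation with finite variance at each $y$ equals $\phi_Q$ for some $Q$. This representation is known from the work cited above, and we reprove it as Lemma 1. IPCW corresponds to $Q=0$, and the Leurgans transformation to $Q(u)=u$.

The estimators to be classified are $\delta_Q=\sum_{i\le n}\ell_i\phi_{Q_i}(O_i)$, where $Q_i$ may depend on $(W_i,Z_i)$. Their risk is
$$R(\delta_Q,y)=\sum_{i\le n}\ell_i^2L_{Q_i}(y_i),\qquad L_Q(y)=\int_\alpha^y\{Q(u)-y\}^2\kappa(u)\,du. \tag{1}$$

A *working law* is a probability distribution on $(\alpha,\beta]\cap\mathbb R$ with finite mean whose survival function $S(u)=P(Y>u)$ is positive for all $u<\beta$. Its DR transformation is $\phi_{Q_S}$, where
$$Q_S(u)=E_S(Y\mid Y>u)=u+m(u)$$
and $m$ is the mean residual life.

For general $Q$, write $r(u)=Q(u)-u$. We call $Q$ *regular* if it satisfies two conditions.

- **(R1)** $Q$ is bounded and Lipschitz on $(\alpha,s]$ for every $s<\beta$. With a fixed horizon, $Q$ is bounded on $(\alpha,\beta)$.
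- **(R2)** On some interval $[t_0,\beta)$ with $t_0>\alpha$, the function $r^2\kappa$ is bounded or almost increasing. The latter means that $(r^2\kappa)(v)\le C_0(r^2\kappa)(u)$ for a constant $C_0$ and all $t_0\le v\le u<\beta$.

Condition (R2) excludes wild oscillation in the tail. With a fixed horizon it follows from (R1).

### 4.2 Admissibility Theory

Let $\mathcal D$ be the set of functions $Q_S$ whose working law satisfies
$$\int^{\beta}\frac{G(u)}{m(u)^4\,S(u)\,\lambda(u)}\,du=\infty, \tag{2}$$
where divergence refers to the upper endpoint.

**Theorem 1.** *Assume Conditions 1–3 and let $Q_1,\dots,Q_n$ be regular.*

*(a) If every $Q_i$ belongs to $\mathcal D$, then $\delta_Q$ is admissible.*

*(b) If $\delta_Q$ is admissible, then $Q_i\in\mathcal D$ for all but at most two subjects.*

*In particular, if each function in use is shared by at least three subjects, then $\delta_Q$ is admissible if and only if all these functions belong to $\mathcal D$.*

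With a fixed horizon, $m(u)\le\beta-u$ and $\kappa$ is bounded near $\beta$, so (2) always holds.

**Corollary 1.** *Consider a restricted mean with a fixed horizon. Suppose that one regular transformation is used on each side of the cutoff and that at least three subjects on each side receive weight. The RD estimator is admissible if and only if both transformations are DR transformations of working laws.*

When the DR transformation has finite variance under its own working law, part (a) is what the known local optimality would suggest. Part (a) also covers working laws for which that variance is infinite. Part (b) supplies the converse.

### 4.3 Improved transformations

When (2) fails, the DR transformation can be improved by shrinking its mean residual life in the tail.

**Theorem 2.** *Assume Conditions 1–3 and let $Q=Q_S$ satisfy (R1).*

*(a) Suppose that (R2) holds and (2) fails. For $u\ge t_0$, put*
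$$J(u)=\int_u^\beta\frac{dv}{m^4S\kappa},\qquad x=\frac1{m^3S\kappa\,(c+J)},\qquad c=\frac52\sup_{[t_0,\beta)}\frac1{m^3S\kappa}.$$
*Then $c<\infty$. Let $\tilde Q=Q-mx(1+x)$ on $[t_0,\beta)$ and $\tilde Q=Q$ elsewhere. For all $y\in I$,*
$$L_{\tilde Q}(y)\le L_Q(y)-\frac{2(y-t_0)_+}{m(t_0)S(t_0)\{c+J(t_0)\}}.$$

*(b) Suppose that $m\lambda\ge1+\sqrt2$ on some interval $[t_0,\beta)$. Let $\tilde Q(u)=u+1/\lambda(u)$ there and $\tilde Q=Q$ elsewhere. Then $L_{\tilde Q}\le L_Q$, strictly for $y>t_0$. If also $\beta=\infty$ and $m\lambda\to\infty$, then*
$$\{y^2+L_{\tilde Q}(y)\}/L_Q(y)\to0\quad\text{as }y\to\infty.$$

By (1), improving a single subject's transformation improves the estimator. Hence a DR estimator with regular subject-specific working laws is admissible exactly when every one of them satisfies (2).

These improvements also matter asymptotically. Censoring unbiasedness gives
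$$\operatorname{Var}(\phi_Q\mid W)=\operatorname{Var}(Y\mid W)+E\{L_Q(Y)\mid W\},\qquad \operatorname{Cov}(\phi_Q,Z\mid W)=\operatorname{Cov}(Y,Z\mid W).$$
A pointwise reduction of $L_Q$ therefore improves both the sharp and the fuzzy asymptotic variance formulas of Cho, Hu and Ghosh (2019), whatever the survival distribution. The second identity also shows that the covariance inequalities assumed in their Theorem 2 always hold as equalities.

### 4.4 Fewer than three subjects

The exception in Theorem 1(b) cannot be removed. When $\alpha$ is finite, every working law has $Q_S(\alpha+)>\alpha$. The transformations in the next result are therefore not DR transformations of any working law.

**Theorem 3.** *Assume Conditions 1–3 with a fixed horizon and $\alpha=0$. Let all subjects use the same regular nondecreasing $Q$, with $u<Q(u)\le\beta$ on $(0,\beta)$ and $Q(u)/u\to a$ as $u\downarrow0$. Then $\delta_Q$ is admissible if $(3-n)a>3$ and inadmissible if $(3-n)a<3$.*

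The critical slope is $3/2$ for one subject and $3$ for two. With three subjects, no slope is large enough. For instance, $Q(u)=4u\wedge\beta$ is admissible for $n\le2$ and inadmissible for $n\ge3$. The dominating estimator lets each subject's transformation depend on the observations of two others, even though their lifetimes are unrelated.

## 5 Examples

**IPCW.** Lemma 2 shows that admissibility requires $u\le Q(u)\le\beta$. Hence $Q=0$ is inadmissible for every $n$ unless $\beta=0$. With a fixed horizon, the only admissible constant is $Q=\beta$. This applies the inverse weights to the time lost, $\beta-Y$, rather than to $Y$.

**The Fan–Gijbels family.** On the time scale, the affine combinations of the IPCW and Leurgans transformations correspond to $Q(u)=au$. By Lemma 3, every member is inadmissible when $n\ge3$. Members with $a<3/2$, including the Leurgans transformation, are dominated even by another single-subject transformation.

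**Exponential models.** On the time scale, take a constant censoring hazard $\lambda$ and an exponential working law with mean $m$. The integrand in (2) is proportional to $\exp\{(1/m-\lambda)u\}$, so the DR estimator is admissible exactly when $m\lambda\le1$. Equivalently, the working model must predict that at most half of the subjects are censored. Here
$$L_Q(y)=e^{\lambda y}\int_0^y(m-v)^2\lambda e^{-\lambda v}\,dv.$$
For each $y$, this quadratic in $m$ is minimized below $1/\lambda$. Thus every working mean $m>1/\lambda$ is dominated by the working mean $1/\lambda$. The ratio of the risks tends to $1/\{1+(m\lambda-1)^2\}$ as $y\to\infty$, which is $1/10$ at 80% predicted censoring.

**Log-normal and log-logistic models.** These are the parametric working models of Cho, Hu and Ghosh (2019). On the log scale, with scale parameter $\sigma$, they have $m(u)\sim\sigma^2/u$ and $m(u)\to\sigma$, respectively. If the censoring time is Weibull, its hazard on this scale grows exponentially, so $m\lambda\to\infty$. By Theorem 2(b), both DR estimators are inadmissible for all parameter values.

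The gain here is unbounded. Choose $y_j$ with $L_Q(y_j)\ge2^j\{1+y_j^2+L_{\tilde Q}(y_j)\}$, and give $y_j$ probability proportional to $1/L_Q(y_j)$. Under this distribution the DR transformation has infinite variance, while the improved transformation has finite variance.

## 6 Conclusion

We have classified the regular censoring unbiased transformations that give admissible RD estimators. For restricted means they are exactly the DR transformations, once each is shared by three subjects. With open follow-up, the working tail must also be light enough relative to the censoring distribution, in the sense of (2).

The results treat $G$ as known and compare censoring unbiased estimators only. They concern finite samples and fixed working models. They do not improve the first-order variance of a procedure that estimates the survival distribution consistently at the cutoff and attains a finite efficiency bound.

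We have not settled the equality case of Theorem 3, or the classification without (R1) and (R2). Cross-fitted estimators appear here only as competitors, and it would be interesting to know which of them are themselves admissible.

# Supplementary Materials

## A Calculation of the risk

In this section there is a single subject.

**Lemma 1.** *Let $\mathcal H$ be the set of functions $\eta$ with $\int_\alpha^y\eta^2\kappa<\infty$ for all $y\in I$.*

*(a) For $\eta,\tilde\eta\in\mathcal H$, we have $E_y\xi_\eta=0$ and $E_y\xi_\eta\xi_{\tilde\eta}=\int_\alpha^y\eta\tilde\eta\kappa$.*

*(b) If $E_yd(O)=0$ and $E_yd(O)^2<\infty$ for all $y\in I$, then $d=\xi_\eta$ for some $\eta\in\mathcal H$.*

*(c) When $Y=y$, we have $\phi_Q-y=\xi_{Q-y}$.*

*Proof.* When $Y=y$, $\xi_\eta$ is the integral of $\eta/G$ over $(\alpha,y)$ against the martingale $1\{C\le u\}-\int_\alpha^{u\wedge C}\lambda$. The martingale isometry gives (a).

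For (b), let $d_1(u)$ and $d_0(u)$ be the values of $d$ at an event and at a censoring at time $u$. Unbiasedness says
$$d_1(y)G(y)=-\int_\alpha^yd_0G\lambda\,du.$$
Thus $d_1$ is locally absolutely continuous, is bounded on each $(\alpha,y]$, and tends to zero at $\alpha$. Put $\eta=G(d_0-d_1)\in\mathcal H$. Differentiation gives $d_1'=-\eta\kappa$, and $d_0=d_1+\eta/G$ by definition. Hence $d=\xi_\eta$.

Part (c) follows from $\xi_1=1-\Delta/G(Y)$. ∎

Formula (1) follows by independence. Expanding the square gives
$$L_Q(y)-L_{Q+\eta}(y)=\int_\alpha^y\{2\eta(y-Q)-\eta^2\}\kappa\,du. \tag{3}$$
This function of $y$ is locally absolutely continuous, with
$$(L_Q-L_{Q+\eta})'(y)=2\int_\alpha^y\eta\kappa\,du-\{(2r\eta+\eta^2)\kappa\}(y)\quad\text{a.e.} \tag{4}$$

Let $\Pi$ be a finite measure on $I$, with support bounded above and $\int L_Q\,d\Pi<\infty$. Define
$$S_\Pi(u)=\Pi\{y>u\},\qquad e(u)=\int_{y>u}\{y-Q(u)\}\,d\Pi(y),\qquad \mathcal E(Q,\Pi)=\int_{S_\Pi>0}\frac{e^2\kappa}{S_\Pi}\,du.$$
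Take $d=\xi_\eta$ with $\int E_yd^2\,d\Pi=\int\eta^2S_\Pi\kappa<\infty$. Lemma 1, Fubini's theorem and the Cauchy–Schwarz inequality give
$$\Big|\int E_y\{d(\phi_Q-y)\}\,d\Pi\Big|=\Big|\int\eta e\kappa\,du\Big|\le\mathcal E(Q,\Pi)^{1/2}\Big(\int E_yd^2\,d\Pi\Big)^{1/2}. \tag{5}$$

## B Proof of admissibility results

Throughout, the $Q_i$ satisfy (R1) and are extended continuously to $\alpha$ when $\alpha$ is finite. By Condition 2, $L_{Q_i}$ is bounded on $(\alpha,s]$ for each $s<\beta$. With a fixed horizon it is bounded on $I$. Lemmas 2–4 construct improvements, and Lemma 5 rules them out.

**Lemma 2.** *If $\delta_Q$ is admissible, then each $Q_i$ is nondecreasing and satisfies $u\le Q_i(u)\le\beta$.*

*Proof.* Drop the index. Projecting $Q(u)$ onto $[u,\beta]$ moves it closer to every $y\in I$ with $y>u$. By (1) and continuity, admissibility forces $u\le Q(u)\le\beta$.

Suppose that $Q$ is not nondecreasing. Then there are disjoint compact intervals $I_1<I_2$ with $\int_{I_1}\kappa=\int_{I_2}\kappa>0$, and a number $g>0$, such that $Q\ge q+g$ on $I_1$, where $q=\max_{I_2}Q$. Take $\eta=\epsilon(1_{I_2}-1_{I_1})$ with $0<\epsilon<g$, and put $k_j(y)=\int_{I_j\cap(\alpha,y)}\kappa$. Since $k_2\le k_1$, (3) gives
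$$L_Q-L_{Q+\eta}\ge2\epsilon\{gk_1+(q-y)(k_1-k_2)\}-2\epsilon^2k_1.$$
We have $q\ge\max I_2$, and $k_1(y)=k_2(y)$ for $y\ge\max I_2$. Hence $(q-y)(k_1-k_2)\ge0$, and the right side is at least $2\epsilon(g-\epsilon)k_1$. This contradicts admissibility. ∎

**Lemma 3.** *Consider $q\le3$ subjects with nonzero weights, labelled $1,\dots,q$. Suppose that there are finite points $u_j\in[\alpha,\beta)$ and constants $b>0$ and $M>1$ such that*
$$Q_j(u_j+v)\le u_j+Mv\quad(0<v\le b,\ j\le q),\qquad (3-q)M<3.$$
*Then $\delta_Q$ is inadmissible.*

*Proof.* Decrease $b$ so that $u_j+b<\beta$. Then $\kappa$ is bounded above and away from zero on each $[u_j,u_j+b]$. The condition on $M$ allows us to choose $\theta>1$ with $3/q\le\theta<M/(M-1)$, and then
$$c_0=\int_0^1v^{\theta-2}(1-Mv)\,dv=\frac1{\theta-1}-\frac M\theta>0.$$

All indices below run over $1,\dots,q$. For a large constant $\Lambda$, put
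$$h_j=(y_j-u_j)_+\wedge b,\qquad \bar h_j=\max_{l\ne j}h_l,\qquad \chi(x)=1\wedge(1+\Lambda^{-1}\log x)_+ .$$
For $0<v<b$, define
$$\eta_j(u_j+v)=\epsilon\Big(\prod_{l\ne j}h_l^\theta\Big)\frac{v^{\theta-2}\chi(v/\bar h_j)}{\kappa(u_j+v)}.$$
Set $\eta_j=0$ elsewhere, and also whenever the product vanishes. If $q=1$, replace the product and $\chi$ by one.

The function $\eta_j$ depends on the other subjects' lifetimes, so we use inverse weighting to make it observable. Let $s_l=y_l\wedge(u_l+b)$ and $B_l=1\{C_l\ge s_l\}/G(s_l)$. The variable $B_l$ is bounded, has mean one, and is a function of $O_l$. When $B_l\ne0$, $h_l$ is also determined by $O_l$. Therefore
$$d_j=\Big(\prod_{l\ne j}B_l\Big)\xi_{\eta_j}(O_j)$$
is a statistic. It has conditional mean zero given all censoring times other than $C_j$. Thus $\delta=\delta_Q+\sum_jd_j/\ell_j$ is censoring unbiased, and $d_j$ is uncorrelated with every other subject's transformation. Lemma 1 gives
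$$R(\delta_Q,y)-R(\delta,y)\ge2\sum_j\int_\alpha^{y_j}\eta_j(y_j-Q_j)\kappa-C_1\sum_j\int_\alpha^{y_j}\eta_j^2\kappa, \tag{6}$$
where $C_1$ does not depend on $y$ or $\epsilon$.

Put $P=\prod_lh_l^\theta$. If $P=0$, every integral in (6) vanishes. Suppose that $P>0$. We have $y_j-Q_j(u_j+v)\ge h_j-Mv$ and $|\chi(vx)-\chi(x)|\le|\log v|/\Lambda$. Rescaling $v$ by $h_j$ shows that
$$\int_\alpha^{y_j}\eta_j(y_j-Q_j)\kappa\ge\epsilon P\{c_0\chi(h_j/\bar h_j)-C_2/\Lambda\},$$
where $C_2=\int_0^1v^{\theta-2}|1-Mv||\log v|\,dv$. A subject with the largest $h_j$ has $\chi(h_j/\bar h_j)=1$. With $\Lambda=2qC_2/c_0$, the first term of (6) is therefore at least $c_0\epsilon P$.

On the support of $\eta_j$ we have $\prod_{l\ne j}h_l^\theta\le(e^\Lambda v)^{(q-1)\theta}$. Since $q\theta\ge3$ and $h_j\le b$,
$$\int_\alpha^{y_j}\eta_j^2\kappa\le C_3\epsilon^2\Big(\prod_{l\ne j}h_l^\theta\Big)\int_0^{h_j}v^{(q+1)\theta-4}\,dv\le C_4\epsilon^2P.$$
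The constants do not depend on $y$ or $\epsilon$. For small $\epsilon$, (6) is thus positive whenever $P>0$. ∎

**Lemma 4.** *Suppose that $r>0$ and $r^2\kappa$ is almost increasing on $[t_0,\beta)$. Let $A>0$ solve $A'=-A/r$, and put*
$$\rho=\frac1{r^2\kappa},\qquad J(u)=\int_u^\beta\rho\,d(1/A).$$
*If $J(t_0)<\infty$, then $c=\frac52\sup_{[t_0,\beta)}\rho/A$ is finite. Set $p=1/\{A(c+J)\}$, $x=\rho p$ and $\eta=-rx(1+x)1_{[t_0,\beta)}$. Then*
$$L_Q(y)-L_{Q+\eta}(y)\ge2p(t_0)(y-t_0)_+ .$$

*Proof.* For $t_0\le v\le u$ we have $\rho(u)\le C_0\rho(v)$. Hence $\rho$ is bounded and
$$\rho(u)\{1/A(u)-1/A(t_0)\}\le C_0J(t_0).$$
It follows that $c<\infty$ and $x\le2/5$. Differentiation gives $p'=p(1+x)/r=-\eta\kappa$. For $y>t_0$, the derivative (4) therefore equals
$$-2\{p-p(t_0)\}+2p(1+x)-px(1+x)^2=2p(t_0)+px\{2-(1+x)^2\}\ge2p(t_0).$$
Integrating proves the claim. ∎

**Lemma 5.** *For each $i\le n$, let $\Pi_{i\nu}$, $\nu=1,2,\dots$, be measures as in Section A, with total masses $|\Pi_{i\nu}|$. Suppose that*
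$$\liminf_\nu S_{\Pi_{i\nu}}(s)>0\quad\text{for all }s<\beta,\qquad \mathcal E(Q_i,\Pi_{i\nu})\prod_{j\ne i}|\Pi_{j\nu}|\to0.$$
*Suppose also that the masses are bounded, or that each sequence of measures is nondecreasing in $\nu$. Then $\delta_Q$ is admissible.*

*Proof.* Let $\delta$ be censoring unbiased with $R(\delta,\cdot)\le R(\delta_Q,\cdot)$. Put $d=\delta-\delta_Q$ and $\phi_j=\phi_{Q_j}(O_j)$. Then $E_yd=0$, $E_yd^2\le4R(\delta_Q,y)$, and
$$E_yd^2\le-2\sum_{j\le n}\ell_jE_y\{d(\phi_j-y_j)\}. \tag{7}$$

Fix $y^*\in I^N$. For $B\subset\{1,\dots,n\}$, let $\mu_{B\nu}$ be the following product measure. The lifetime $y_i$ equals $y_i^*$ if $i\in B$ or $i>n$, each remaining $y_j$ has measure $\Pi_{j\nu}$, and the censoring times have their usual law. The quantity $D_{B\nu}=\int d^2\,d\mu_{B\nu}$ is finite.

We prove by induction on $|B|$, starting with the empty set, that $D_{B\nu}\to0$. For $B=\{1,\dots,n\}$ this gives $E_{y^*}d^2=0$. The two risks then agree at every $y^*$, which proves the lemma.

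Integrate (7) over the lifetimes and consider its terms separately.

*Terms with $j\notin B$.* Fix the other lifetimes and average $d$ over the other censoring times. The result is a function of $O_j$ to which Lemma 1(b) applies, and its second moment is at most $E_yd^2$. Apply (5), and then the Cauchy–Schwarz inequality over the other lifetimes:
$$\Big|\int d(\phi_j-y_j)\,d\mu_{B\nu}\Big|\le\Big\{\mathcal E(Q_j,\Pi_{j\nu})\prod_{l\notin B,\,l\ne j}|\Pi_{l\nu}|\Big\}^{1/2}D_{B\nu}^{1/2}=o(1)D_{B\nu}^{1/2}.$$
The last step uses that the masses are eventually bounded away from zero.

*Terms with $i\in B$.* Since $E_yd=0$, we may replace $\phi_i-y_i^*$ by $\psi_i$, defined as $\phi_i$ minus its value at an event at $y_i^*$. This is a square integrable function of $C_i$ that vanishes unless $C_i<y_i^*$.

Let $s<y_i^*$. On $\{C_i\le s\}$, the observation $O_i$ is the same for every lifetime exceeding $s$. The induction hypothesis therefore gives
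$$\int d^2\,1\{C_i\le s\}\,d\mu_{B\nu}\le D_{B\setminus\{i\},\nu}/S_{\Pi_{i\nu}}(s)\to0. \tag{8}$$
If the masses are bounded, it follows that
$$\Big|\int d\,\psi_i\,d\mu_{B\nu}\Big|\le o(1)+C_5D_{B\nu}^{1/2}\big(E\psi_i^21\{C_i>s\}\big)^{1/2},$$
and the last factor tends to zero as $s\uparrow y_i^*$. If instead the measures increase with $\nu$, the left side of (8) is nondecreasing and tends to zero. It is then zero for all $\nu$ and all $s<y_i^*$, so the term vanishes.

In either case, for every $\epsilon>0$ we obtain $D_{B\nu}\le o(1)+\{\epsilon+o(1)\}D_{B\nu}^{1/2}$. Hence $D_{B\nu}\to0$. ∎

**Proof of Theorem 1(a).** By Lemma 5, it suffices to construct, for each regular $Q=Q_S\in\mathcal D$, probability measures $\Pi_\nu$ with $S_{\Pi_\nu}\to S$ on $(\alpha,\beta)$ and $\mathcal E(Q,\Pi_\nu)\to0$. We truncate the working law at an independent random time.

Put $A(u)=\int_u^\beta S=m(u)S(u)$ and $\rho=1/(m^2\kappa)$. Then $A(\beta-)=0$ and
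$$\rho\,d(1/A)=\frac{du}{m^4S\kappa}, \tag{9}$$
which is the integrand in (2). Define
$$\rho_0(u)=\min_{[t_0,u]}\rho,\qquad J_0(u)=\int_{t_0}^u\rho_0\,d(1/A).$$
By (R2), either $\rho_0$ is bounded away from zero or $\rho_0\ge\rho/C_0$. In both cases $J_0(\beta-)=\infty$. Define $s_\nu<\beta$ by $J_0(s_\nu)=\nu$.

On $[t_0,\beta)$, let $\psi=(1-J_0/\nu)_+$ and $w=c_\nu\rho_0\psi$, with $c_\nu>0$ to be chosen. Extend $w$ as a constant to the left of $t_0$. It is continuous and nonincreasing, and vanishes beyond $s_\nu$. Put $\zeta(u)=\int_u^\beta(-dw)/A$. Integration by parts gives
$$\zeta=w/A+c_\nu\nu\psi^2/2\quad\text{on }[t_0,\beta).$$
Choose $c_\nu$ so that $\zeta(t_0)=1$; then $c_\nu\le2/\nu$. The product $S\zeta$ is the survival function of a probability measure $\Pi_\nu$ on $(\alpha,s_\nu]$. It converges to $S$, because $1-\zeta(u)\le c_\nu\rho(t_0)/A(u)$.

For this measure,
$$e(u)=\int_u^\beta S\zeta\,dv-A(u)\zeta(u)=\int_u^\beta A\,d\zeta=-w(u).$$
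On $[t_0,s_\nu)$ we have $\zeta\ge c_\nu\nu\psi^2/2$ and $\rho_0^2\kappa/S\le J_0'$. Hence
$$\mathcal E(Q,\Pi_\nu)\le c_\nu^2\rho(t_0)^2\int_\alpha^{t_0}\frac\kappa S\,du+\frac{2c_\nu}\nu J_0(s_\nu)=O(1/\nu).\qquad\blacksquare$$

**Proof of Theorem 1(b).** By Lemma 2, each $Q_i$ is nondecreasing with $u\le Q_i(u)\le\beta$. Suppose that three subjects each had a finite point $u_i\in[\alpha,\beta)$ with $Q_i(u_i)=u_i$. By (R1), Lemma 3 would apply with $q=3$, contradicting admissibility. Thus all but at most two subjects have $r>0$ at every finite point of $[\alpha,\beta)$. Fix such a subject.

We use the inversion formula for mean residual life (see Hall and Wellner, 1981). Let $A>0$ solve $A'=-A/r$, and put $S=A/r$. Then $(\log S)'=-Q'/r\le0$. On $(\alpha,t_0]$, $Q$ is bounded and $r$ is bounded away from zero, so $S(\alpha+)<\infty$. Normalize $A$ so that $S(\alpha+)=1$.

With $\rho=1/(r^2\kappa)$, we claim that
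$$A(\beta-)=0\quad\text{and}\quad\int^\beta\rho\,d(1/A)=\infty. \tag{10}$$
If $r^2\kappa$ is almost increasing, the integral diverges by Lemma 4 and admissibility. Since $\rho$ is then bounded, $A(\beta-)=0$ follows.

If $r^2\kappa$ is bounded, then $\rho$ is bounded away from zero, and it suffices to show that $\int^\beta du/r=\infty$. For finite $\beta$ this follows from $r\le\beta-u$. For $\beta=\infty$, suppose that the integral converges. Monotonicity of $Q$ gives
$$\int_{u-1}^u\frac{dv}{r(v)}\ge\frac1{r(u)+1},$$
so $r\to\infty$. Then $\kappa=O(r^{-2})$ is integrable at infinity, which contradicts $G(\infty)=0$. This proves (10).

We now have $A(u)=\int_u^\beta S$. Hence $r$ is the mean residual life of the law with survival function $S$, with any remaining mass placed at a finite $\beta$. Its mean is $Q(\alpha+)$, which is finite. By (9) and (10), $Q\in\mathcal D$. ∎

**Proof of Theorem 2.** For (a), take $A=mS$. If $m^2\kappa$ were bounded near $\beta$, then (9) and $A(\beta-)=0$ would imply (2). So $m^2\kappa$ is almost increasing, and the statement is Lemma 4.

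For (b), put $\eta=1/\lambda-m$ on $[t_0,\beta)$. Since $m'\ge-1$, we have $(m/G)'\ge(m\lambda-1)/G=-\eta\kappa$. For $y>t_0$, (4) then gives
$$(L_Q-L_{\tilde Q})'\ge\frac{(m\lambda)^2-2m\lambda-1}{\lambda G}+\frac{2m(t_0)}{G(t_0)}>0. \tag{11}$$

Now let $\beta=\infty$ and $m\lambda\to\infty$, and put $V(y)=\int_{t_0}^ydu/(\lambda G)$. Since $\int\lambda G\le1$, the Cauchy–Schwarz inequality gives $V(y)\ge(y-t_0)^2$. By (11), $L_Q/V\to\infty$. On the other hand,
$$L_{\tilde Q}'(y)=\frac1{\lambda(y)G(y)}+2\int_\alpha^y(y-\tilde Q)\kappa\,du.$$
For $y>t_0$, the last integral has derivative $(1/G-1)-1/G=-1$, so it is eventually negative. Hence $y^2+L_{\tilde Q}(y)=O\{V(y)\}$, which completes the proof. ∎

**Proof of Theorem 3.** Note that $a\ge1$. If $(3-n)a<3$, apply Lemma 3 with $q=n\wedge3$, $u_j=0$ and $M$ slightly larger than $a$.

Suppose that $(3-n)a>3$. Then $a>1$, and $\gamma=a/(a-1)$ satisfies $n\gamma<3$. Let $A>0$ solve $A'=-A/r$ and put $S=A/r$. As above, $S$ is nonincreasing and $A(u)=\int_u^\beta S$. Since $r(u)\sim(a-1)u$, we have $S(u)=u^{-\gamma+o(1)}$ as $u\downarrow0$.

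Let $\Pi_s$ be the restriction to $(s,\beta]$ of the infinite measure with survival function $S$. These measures have mass $S(s)$ and increase as $s\downarrow0$. For $\Pi_s$,
$$e(u)=S(s)\{Q(s)-Q(u)\}\,1\{u<s\}.$$
Therefore $\mathcal E(Q,\Pi_s)=O\{s^3S(s)\}$, and
$$\mathcal E(Q,\Pi_s)\,|\Pi_s|^{n-1}\le s^{3-n\gamma+o(1)}\to0.$$
Lemma 5 gives admissibility. ∎
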